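# One Logarithm per Sample: Distributed User-Level Private Mean and Median Estimation at Unknown Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed protocols for user-level private mean estimation are usually told the radius within which the data concentrate. We determine how many users are needed when they are not. Each user holds $m$ i.i.d. samples from an arbitrary distribution on $B$ consecutive integers and takes part in one round of secure aggregation or shuffling, with data-independent noise. For fixed $m$ and $\epsilon$ and inverse-polynomial $\delta$, estimating the mean to within a constant multiple of the standard deviation takes $(\log^{(m+1)}B)^{1+o(1)}$ users, where $\log^{(j)}$ is the $j$-fold logarithm. Thus every additional sample per user removes exactly one logarithm. The same bound holds for the median and under pan-privacy. It also holds in the robust shuffle model, for medians with small constant quantile error and cohorts of at least logarithmic size. With data-independent noise, a fixed number $r$ of rounds and a sufficiently large constant multiple, the answer is $(\log^{(m)}B)^{1/(2r)+o(1)}$.**

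## I. Introduction

User-level differential privacy (DP) protects the entire dataset of a user. It is affordable when local averages concentrate, because the noise can then be scaled to the radius of concentration. Levy et al. [2] locate the concentrated averages with a private median computed by a trusted curator. Girgis, Data and Diggavi [1] remove the curator by using heavy hitters instead, and they leave open whether the median mechanism can be distributed.

Heavy hitters need a bin width, so the radius is an input in [1]. A median, in contrast, locates the data at every scale. On a domain of size $B$, a curator can find one from $\tilde O(\log^*B)$ users [5]. Under pure local DP, $\Omega(\log B)$ users are needed however many samples each holds [6]. We study secure aggregation and shuffling, which lie between these models. There the answer is governed by the number $m$ of samples per user.

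**Our contributions:** Write $\Lambda_j=\log^{(j)}B$, and fix $m$ and $\epsilon$. Each user speaks once.

- We give a protocol that knows nothing about the variance $\sigma^2$ and estimates the mean to error $\tilde O(\sigma/\sqrt{nm\epsilon})$ once the number of users is $n\ge\tilde O(\Lambda_{m+1})$ (Theorem 1).
- With data-independent noise or under pan-privacy, $\tilde\Omega(\Lambda_{m+1})$ users are necessary, even for error comparable to the diameter of the support (Theorem 2). With data-independent noise, we also find the exact exponent of $\Lambda_m$ needed to locate the data in $r$ rounds (Corollary 1).
- The median has the same complexity. For small quantile error and cohorts of at least $\log r$ users, this includes robust shuffle protocols whose noise depends on the data (Theorem 3).

So for every $m$, on one and the same problem, users with $m$ samples must be exponentially more numerous than users with $m+1$ samples. The statements include $m=1$, but our subject is the dependence on $m$.

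**Related work:** Central bounds of order $\log^*B$ were developed in [3]–[5]. For locally private mean and distribution estimation, $m$ samples per user give a factor of $m$ in suitable regimes [6], [7]. Aamand et al. [8] find quantiles in the shuffle model with $\tilde O(\log B)$ single-sample users. An unknown scale is cheap for Gaussians [12] and other regular distributions [13]. Users with sufficiently many samples can agree on an answer and vote for it [14], [15]. We know of no published result that determines the dependence on $m$ in our models.

Several ingredients are borrowed. Recursion on common prefixes and the branching hard instances go back to [3], and the user's computation resembles Cole–Vishkin color reduction [16]. The hard instance is also related to the stepping-up construction [17] and to random sequences with indistinguishable subsets [18]. Our hybrid argument extends that of Cheu and Ullman [10], and the use of idle users as noise is from [9]. Finding a window on which a martingale hardly moves is familiar from [19]. The main new step is Lemma 3, which removes a user's samples one at a time and pays one exponential in the domain size for each.

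**Paper organization:** Section II defines the models. Sections III and IV treat the mean and the median. Section V proves the results on the mean from three lemmas. The appendices prove these lemmas and the result on the median.

## II. Preliminaries and Problem Formulation

User $u\in[n]$ holds a dataset $\mathcal D_u$ of $m$ samples. All samples are i.i.d. from an unknown distribution $P$ on $\{0,\dots,B-1\}$, with mean $\mu$ and variance $\sigma^2$. Let $\operatorname{conv}(P)$ be the smallest interval containing the support, and $\operatorname{diam}(P)$ its length. Logarithms are in base 2, and $C$ denotes absolute constants. We assume $\Lambda_m\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Definition 1** (User-level DP)**.** A mechanism $\mathsf M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathsf M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathsf M(\mathcal D')\in E]+\delta$ for all events $E$ and all inputs that differ in one user's dataset.

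**Definition 2** (Protocols)**.** In an *$r$-round protocol*, the users are split in advance into $r$ nonempty cohorts. In round $t$, the server assigns a randomizer $\mathsf R_u$ to each user of cohort $t$, based on earlier rounds and public randomness. It observes only $\sum_u\mathsf R_u(\mathcal D_u)$, computed in a commutative monoid. Vector addition gives secure aggregation, and union of multisets gives shuffling. We consider two privacy conditions, each required for every history and every value of the public randomness.

- **(N) Data-independent noise.** The sum is distributed as $Z+\sum_u\mathsf R'_u(\mathcal D_u)$, with independent terms. The law of $Z$ does not depend on the data, and each map $\mathcal D\mapsto Z+\mathsf R'_u(\mathcal D)$ is $(\epsilon,\delta)$-DP.
- **(R) Robustness** [9]. The sum over any set containing at least half of the cohort is $(\epsilon,\delta)$-DP.

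We also consider a streaming model, for which we put $r=n$.

- **(P) Pan-privacy** [11]. An algorithm reads the datasets one at a time and computes its output from its final state. For each $t$, the pair consisting of the output and the state after $t$ users is $(\epsilon,\delta)$-DP.

**Remark 1** (Why these restrictions)**.** Without a condition such as (N) or (R), shuffling can simulate a curator [20]. So can an honest majority of users who speak twice [21].

**Definition 3** (Tasks)**.** A number $y$ *$A$-localizes* $P$ if $|y-\mu|\le A\sigma$. It is an *$\alpha$-median* if both $P(X<y)$ and $P(X>y)$ are at most $1/2+\alpha$. A protocol solves a task if it succeeds with probability at least $2/3$ for every $P$.

A *block of height $h$* is a set of integers $\{i2^h,\dots,(i+1)2^h-1\}$. Let $d(x,y)$ be the least height of a block containing $x$ and $y$. Put $b_0=B-1$ and $b_{j+1}=\lfloor\log b_j\rfloor+1$. Then $d$ maps pairs from $[0,b_j]$ into $[0,b_{j+1}]$, and induction gives $b_m\le\Lambda_m+2$.

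## III. Private Mean Estimation

### A. Upper Bound

As in [1], [2], we first locate the data and then average. All communication uses a histogram protocol $\mathsf{Hist}$, described in Lemma 1, whose error hardly grows with the number of possible labels.

A user sets aside one sample as a *pivot* and replaces the others by their distances $d$ to it. This costs one sample and takes the logarithm of the domain size. After $m$ steps, all that is missing is a *seed* in $[0,b_m]$. Given a good seed, a constant fraction of users can retrace their steps and name the same block.

**Algorithm 1** $\mathsf{Vote}^{\rm user}(\mathcal D,k,\mathbf s)$

1. **Inputs:** $\mathcal D=(x_1,\dots,x_m)$, a seed $k\in[0,b_m]$, and sides $\mathbf s\in\{\text{left},\text{right}\}^{m-1}$.
2. Set $z^{(0)}=\mathcal D$. For $j=0,\dots,m-1$, let $p_j$ be the last entry of $z^{(j)}$, and let $z^{(j+1)}$ list the distances $d$ from the other entries to $p_j$.
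3. Set $y_m=k$. For $j=m-1,\dots,0$, let $W_j$ be the block of height $\max(y_{j+1}-1,0)$ containing $p_j$. If $j\ge1$, let $y_j$ be the endpoint of $W_j$ on side $s_j$, capped at $b_j$.
4. **Return:** $W_0$.

The server finds a good seed by searching the collision probabilities of the last pivot. Throughout the upper bounds, $J=\lceil(\Lambda_m+3)^{1/r}\rceil$.

**Algorithm 2** $\mathsf{Range}(r,c)$, with cohorts of size $g$

1. For each multiple $\theta\in(0,1]$ of $c^2/2$, start with the interval $I_\theta=\{0,\dots,b_m\}$.
2. **For** rounds $1,\dots,r-1$:
   - Cut each $I_\theta$ into at most $J$ intervals of size at most $\lceil|I_\theta|/J\rceil$.
   - For each right endpoint $k$, each user submits to $\mathsf{Hist}$ the label $(k,W)$, where $W$ is the block of height $k$ containing her $p_{m-1}$.
   - Let $\hat\Gamma(k)$ be the sum over $W$ of the squared estimated frequencies of $(k,W)$.
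   - Replace $I_\theta$ by its first piece whose right endpoint has $\hat\Gamma\ge\theta$, or by its last piece if there is none.
3. In round $r$, each user submits $(k,\mathbf s,\mathsf{Vote}^{\rm user}(\mathcal D_u,k,\mathbf s))$ for all $k\in\bigcup_\theta I_\theta$ and all $\mathbf s$.
4. Let $\mathcal L$ be the list of blocks that appear in a label of estimated frequency at least $c/2$.
5. **Return:** $\mathcal L$, and the left endpoint of a shortest block in $\mathcal L$ (or $0$ if $\mathcal L$ is empty).

The averaging stage needs a center but no radius.

**Algorithm 3** $\mathsf{Mean}(y)$, with a cohort of size $g$

1. Round $y$ to the nearest multiple of $1/m$ in $[0,B-1]$.
2. Each user subtracts $y$ from her local average. She rounds the result without bias to one of the two adjacent signed powers of two, leaving $0$ unchanged, and submits this value $Y_u$ to $\mathsf{Hist}$.
3. **Return:** $y+\frac1g\sum_a a\hat F(a)$, where $\hat F(a)$ is the estimated count of $a$.

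**Theorem 1.** *Let $m,r\ge1$ and $A_m=2^{m^2+4}$. There is a cohort size*
$$g_0=2^{O(m^2)}\,\frac{\sqrt J}{\epsilon}\log^{3/2}\frac{rJ}{\epsilon\delta}$$
*for which the following hold.*

*(a) $\mathsf{Range}(r,2^{-m(m+3)})$ uses $rg_0$ users and $A_m$-localizes $P$ with probability at least $0.95$.*

*(b) Let $n\ge2(r+1)g_0$. Follow $\mathsf{Range}$ by $\mathsf{Mean}$ on $g_0$ users, and then by $\mathsf{Mean}$ on all remaining users. With probability at least $0.9$, the result satisfies*
$$|\hat\mu-\mu|\le C\sigma\sqrt{\frac{\log^{3/2}(n/\delta)}{nm\epsilon}}.\tag{1}$$

*Both protocols satisfy (N) and (R), and can be implemented under (P).*

**Remark 2** (Resources)**.** We count only users and rounds. The messages of $\mathsf{Hist}$ have length at least linear in $B$, and we have not optimized the factor $2^{O(m^2)}$.

### B. Lower Bound

**Theorem 2.** *Let $m,r,A\ge1$, $\delta\le1/(100n)$ and $N=2+n\epsilon$. Suppose that an $n$-user, $r$-round protocol satisfies (N) or (P), and that for every $P$ its output is within $A\operatorname{diam}(P)$ of $\mu$ with probability at least $2/3$. Then*
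$$\Lambda_m\le\log(2A)\,\big[N^2(Cm\log N)^{5m}\big]^r.\tag{2}$$

There is no restriction on message length or computation. Since $\sigma\le\operatorname{diam}(P)$, the theorem applies to $A$-localization.

**Corollary 1.** *Fix $m$ and $\epsilon$, let $\delta=1/(100n^2)$, and let $B\to\infty$.*

*(a) Fix $A\ge1$. Under (N) with any number of rounds, or under (P), the number of users needed for $A$-localization satisfies*
$$\Omega\Big(\frac{\Lambda_{m+1}}{\log\Lambda_{m+1}}\Big)\le n\le O\big(\Lambda_{m+1}\log^{3/2}\Lambda_{m+1}\big).\tag{3}$$

*(b) Fix $r$ and $A\ge A_m$. Under (N) with $r$ rounds, this number is $\Lambda_m^{1/(2r)}$ up to a factor polylogarithmic in $\Lambda_m$.*

*Proof.* For (a), use $r\le n$ in (2), and take $r=\lceil\log(\Lambda_m+3)\rceil$ in Theorem 1(b), so that $J=2$. Part (b) follows from (2) and Theorem 1(a). ∎

**Remark 3** (Samples cannot be traded for users)**.** The constant in (2) is absolute, so for $A=1$ we get
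$$\log^*B\le m+\log^*(nm)+O(1).$$
The domain that a curator can handle is a tower whose height grows almost linearly in $n$ [5]. Under (N) or (P), the height is essentially $m$.

## IV. Private Median Estimation

We now return to the question of distributing the median.

**Theorem 3.** *Let $\alpha\in(0,1/4]$.*

*(a) There is an $(r+1)$-round protocol with cohorts of size $\alpha^{-O(m)}g_0$ that finds an $\alpha$-median with probability at least $0.9$. It satisfies (N) and (R), and can be implemented under (P).*

*(b) Let $\delta\le1/(100n)$. Every $r$-round $\alpha$-median protocol satisfying (N) or (P) obeys (2) with $A=1$. So does every such protocol satisfying (R), provided that $\alpha\le1/(600m)$ and each cohort has at least $\log r$ users.*

The proof is in Appendix D. For fixed $\alpha$, and under the conditions of (b) and Corollary 1, the median therefore obeys (3) in all three models.

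**Remark 4** (What remains open)**.** Under (R) alone, we prove the lower bound for the median but not for the mean. For the median with a fixed number $r\ge2$ of rounds, our bounds place the exponent of $\Lambda_m$ between $1/(2r)$ and $1/(2r-2)$.

## V. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* We use two lemmas, proved in Appendices A and B.

**Lemma 1** ($\mathsf{Hist}$)**.** *Suppose each of $g$ users holds at most $\kappa$ labels from a finite set, and $F(a)$ users hold label $a$. There is a one-round protocol satisfying (N) and (R) whose estimates always obey $0\le\hat F(a)\le F(a)$. With probability at least $1-\beta$, they obey $\hat F(a)\ge F(a)-T$ for all $a$, where*
$$T=\frac C\epsilon\sqrt{\kappa\log(2/\delta)}\,\log\frac{2\kappa g}{\delta\beta}.$$
*A sequence of calls on disjoint cohorts can be implemented under (P).*

**Lemma 2** (Good seeds)**.** *Let $Q$ be a distribution with $P\ge\omega Q$ pointwise, and let $c=\omega^m2^{-m(m+1)}$. There are sides $\mathbf s$ and an integer interval $G=[k_1,k_2]\subseteq[0,b_m]$ with the following properties.*

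*(a) The last pivots of two independent users satisfy $\Pr[d(p_{m-1},p'_{m-1})\in G]\ge c^2$.*

*(b) For each $k\in G$, some block $W$ is returned by $\mathsf{Vote}^{\rm user}(\mathcal D,k,\mathbf s)$ with probability at least $c$. This block has an endpoint in $\operatorname{conv}(Q)$ and is no longer than any block containing the support of $Q$.*

Privacy follows from Lemma 1, because each user takes part in one call.

• *The search.* Take $Q$ and $c$ as in Lemma 2. In each round a user submits one label for each of at most $\kappa=2^mJ/c^2$ queries. By the Dvoretzky–Kiefer–Wolfowitz inequality [24], all empirical label frequencies in a round are within $\eta/2$ of their probabilities, except with probability $2\kappa e^{-g\eta^2/8}$. Take $\eta=c^2/16$, and apply Lemma 1 with $\beta=1/(40r)$. For a suitable
$$g=c^{-O(1)}\sqrt J\,\epsilon^{-1}\log^{3/2}\frac{rJ}{\epsilon\delta},$$
all estimated frequencies in all rounds are $\eta$-accurate with probability at least $0.95$. Assume this event.

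Let $\Gamma(k)=\Pr[d(p_{m-1},p'_{m-1})\le k]$. This is the sum of the squared probabilities of the labels $(k,W)$. Both the true and the estimated frequencies of a query sum to at most one, so $|\hat\Gamma(k)-\Gamma(k)|\le2\eta=c^2/8$. By Lemma 2(a), one of the thresholds satisfies
$$\Gamma(k_1-1)+c^2/8<\theta\le\Gamma(k_2)-c^2/8.$$
For this threshold, $\hat\Gamma(k)\ge\theta$ implies $k\ge k_1$, and $\hat\Gamma(k)<\theta$ implies $k<k_2$. Hence $I_\theta$ always meets $G$. Since $b_m+1\le J^r$, every interval has at most $J$ points in round $r$, as the count of queries requires.

It follows that $\mathcal L$ contains a block as in Lemma 2(b). Also, a vote always contains the user's sample $x_m$, so every block in $\mathcal L$ has $P$-mass at least $c/2-\eta\ge c/4$.

• *Localization.* Let $h\ge0$ be least with $2^h>4\sigma$. The interval $[\mu-2\sigma,\mu+2\sigma]$ has mass at least $3/4$ and meets at most two blocks of height $h$. Let $Q$ be $P$ conditioned on the heavier one. We may take $\omega=1/4$, which gives $c=2^{-m(m+3)}$.

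The shortest block in $\mathcal L$ then has diameter at most $2^h-1\le8\sigma$. By Chebyshev's inequality it contains a point within $2\sigma/\sqrt c$ of $\mu$. Since $8+2/\sqrt c\le A_m$, part (a) follows.

• *Averaging.* Let $y$ be the rounded center and $\tau^2=\sigma^2/m+(y-\mu)^2$. The $Y_u$ take finitely many values, with $\mathbb EY_u=\mu-y$ and $\mathbb EY_u^2\le4\tau^2$. Put $S=\sum_uY_u^2$, and apply Lemma 1 with $\kappa=1$ and $\beta=0.01$. Splitting the signed powers of two at $|a|=\sqrt{S/T}$ gives
$$\Big|\sum_aa\big(F(a)-\hat F(a)\big)\Big|\le\sum_a|a|\min(T,F(a))\le4\sqrt{ST}+\sqrt{ST}.$$
By Markov's and Chebyshev's inequalities, $\mathsf{Mean}$ has error at most $C\tau\sqrt{T/g}$ with probability at least $0.98$.

Local averages are multiples of $1/m$, so some such multiple in $[0,B-1]$ is within $\sigma/\sqrt m$ of $\mu$. In the first call $\tau\le2A_m\sigma$, so for suitable $g_0$ the error is at most $\sigma/\sqrt m$. After rounding, the second call has $|y-\mu|\le3\sigma/\sqrt m$ and at least $n/2$ users. This gives (1). ∎

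*Proof of Theorem 2.* Suppose that (2) fails. We construct a random $P$ on which every protocol satisfying (N) or (P) succeeds with probability at most $1/10$.

• *The hard distributions.* Let $R\ge m$ and $L$ be integers, and put $K=R^2$. Define ordered sets
$$U_0=[L],\qquad U_j=\{1-R,\dots,K\}^{U_{j-1}}.$$
Thus an element of $U_j$ is a string whose *positions* are the elements of $U_{j-1}$. Strings are ordered lexicographically. We identify $U_m$ with $\{0,\dots,|U_m|-1\}$ by reading strings in base $K+R$.

For a string $\xi$, a position $\ell$ and an offset $o\in[R]$, let $\mathrm{Br}_o(\xi,\ell)$ be the random string that copies $\xi$ before $\ell$, has digit $\xi(\ell)-o$ at $\ell$, and has fresh uniform digits from $[K]$ after $\ell$. If $\ell<\ell'$, a branch of $\xi$ at $\ell$ is smaller than a branch at $\ell'$, and they first differ at $\ell$.

Draw independent uniform *spines* $v_j\in[K]^{U_{j-1}}$ for $j\in[m]$. Given the spines, let $P_i$, for $i\in[L]$, be the law of $x_m$ in the chain
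$$x_0=i,\qquad x_1=\mathrm{Br}_o(v_1,i),\qquad x_j=\mathrm{Br}_1(v_j,x_{j-1})\quad(2\le j\le m),\tag{4}$$
where $o$ is uniform on $[R]$.

For $s\in[L]$, let $e_j$ be the largest value that $x_j$ can take when $i=s$. Let $\mathcal F_s$ be generated by the digits $v_j(\ell)$ with $\ell\le e_{j-1}$, for $j\in[m]$. The digits revealed from $v_1,\dots,v_j$ determine $e_j$. Induction on $j$ gives three facts.

1. If $i\le s$, then $x_j\le e_j$ for all $j$, and $P_i$ is $\mathcal F_s$-measurable.
2. If $i>s$, then $x_j>e_j$ for all $j$.
3. Given $\mathcal F_s$, the unrevealed digits are independent and uniform.

From $m+1$ samples one can usually recover $i$. The next lemma, proved in Appendix C, says that a bounded function of $m$ samples hardly varies within most windows of indices, even when the spines are given. Write $P_i^mf$ for the expectation of $f$ on $m$ independent samples from $P_i$.

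**Lemma 3** (Flat windows)**.** *Condition on $\mathcal F_s$. Let $f$ be a fixed map from $U_m^m$ to the unit ball of a Hilbert space. Let $J=2^q\ge2$, let $I_1<\dots<I_J$ be intervals in $(s,L]$, and let $i_w,i'_w\in I_w$. Then*
$$\frac1J\sum_{w=1}^J\mathbb E\big\|P^m_{i_w}f-P^m_{i'_w}f\big\|\le2\eta,\qquad\eta=\frac{2(q+1)^{m-1}}{\sqrt J}+\frac{4m^{3/2}}{\sqrt R},$$
*where the expectation is over the spines.*

• *One user.* Let $\mathsf M$ be an $(\epsilon,\delta)$-DP mechanism on a single dataset $x\in U_m^m$, with output densities $\phi_x$. Let $\phi_0$ be one of them. Clip $\phi_x$ to $[e^{-\epsilon}\phi_0,e^\epsilon\phi_0]$ to obtain $\tilde\phi_x$. Privacy gives $\|\phi_x-\tilde\phi_x\|_1\le2\delta$.

The function $f(x)=(\tilde\phi_x/\phi_0-1)/(2\epsilon)$ lies in the unit ball of $L^2(\phi_0)$. By Cauchy–Schwarz, the outputs of $\mathsf M$ under $P_i^m$ and $P_{i'}^m$ are within total variation $\epsilon\|P_i^mf-P_{i'}^mf\|+2\delta$. So Lemma 3 gives
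$$\frac1J\sum_w\mathbb E\,\mathrm{TV}\big(\mathsf M(P^m_{i_w}),\mathsf M(P^m_{i'_w})\big)\le2\epsilon\eta+2\delta.\tag{5}$$

• *All users.* Build nested windows as follows. A window of depth $r$ has two points. A window of depth $t<r$ consists of one point followed by $J$ windows of depth $t+1$. Let $[L]$ be the window of depth $0$, so that $L\le3J^r$.

Descend through the windows using independent uniform choices $w_1,\dots,w_r\in[J]$. Let $s_t$ be the first point of the chosen window of depth $t$, and let $i^*=s_r+1$. The hard distribution is $P_{i^*}$.

Fix the public randomness. In hybrid $t$, cohorts $1,\dots,t$ sample from $P_{s_1},\dots,P_{s_t}$ respectively, and all later cohorts sample from $P_{i^*}$. We compare the joint laws of the spines, the choices and the output in hybrids $t-1$ and $t$. Condition on $\mathcal F_{s_{t-1}}$ and on all choices except $w_t$. By fact 1, the data of the earlier cohorts are now independent of $w_t$ and of the unrevealed digits. Both $s_t$ and $i^*$ lie in the $w_t$-th of $J$ windows that follow $s_{t-1}$.

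- Under (N), condition also on the earlier sums. Switch the users of cohort $t$ one at a time. Given the spines and choices, adding the other users' messages is post-processing of $Z+\mathsf R'_u(\mathcal D_u)$. So each switch costs at most the bound in (5).
- Under (P), let $\mathsf M(x)$ be the state after user $t$ when she holds $x$, averaged over the earlier users' data. This is a fixed $(\epsilon,\delta)$-DP mechanism, so (5) applies.

In both cases, the rest of the execution is the same random map in the two hybrids, given the spines and choices. Hybrids $0$ and $r$ are therefore within total variation $2N\eta+2n\delta$.

• *The last hybrid fails.* Let $\ell^*$ be the least value that $x_{m-1}$ can take when $i=i^*$. It is determined by $i^*$ and $v_1,\dots,v_{m-1}$. By fact 2, $\mathcal F_{s_r}$ does not reveal the digit $v=v_m(\ell^*)$. In hybrid $r$, this digit is thus uniform given the output, the choices, the other spines and the earlier digits of $v_m$.

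Let $\Delta$ be the place value of position $\ell^*$. The support of $P_{i^*}$ lies in $[y_0+(v-R)\Delta,\ y_0+(v+1)\Delta]$, where $y_0$ depends only on the earlier digits. A correct output is within $(A+1)(R+1)\Delta$ of $y_0+v\Delta$, which happens for at most $9AR$ values of $v$. The real protocol therefore succeeds with probability at most
$$9A/R+2N\eta+2n\delta.\tag{6}$$

• *Parameters.* Put
$$M=200\,m\log N,\qquad q=\lceil2\log N+4m\log M\rceil,\qquad R=\lceil AM^5N^2\rceil.$$
Then $q+1\le M^2$ and $N^2M^{4m}\le J\le2N^2M^{4m}$. Hence $\eta\le6/(NM)$, and (6) is at most $1/10$.

It remains to check that $|U_m|\le B$. Let $a=\log(K+R)$ and $t_j=2a|U_j|$. Since $2a\le2^a\le2^{t_{j-1}/2}$, we have $t_j=2a\,2^{t_{j-1}/2}\le2^{t_{j-1}}$. So $|U_m|\le B$ whenever $2aL\le\Lambda_m$. Finally, $2aL\le6aJ^r$ is at most the right side of (2) for large enough $C$, and we assumed that $\Lambda_m$ exceeds it. ∎

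## References

[1] A. M. Girgis, D. Data, and S. Diggavi, "Distributed user-level private mean estimation," *ISIT*, 2022.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," *NeurIPS*, 2021.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," *FOCS*, 2015.

[4] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *STOC*, 2019.

[5] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Optimal differentially private learning of thresholds and quasi-concave optimization," *STOC*, 2023.

[6] A. Kent, T. B. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923.

[7] J. Acharya, Y. Liu, and Z. Sun, "Discrete distribution estimation under user-level local differential privacy," *AISTATS*, 2023.

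[8] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh, "Lightweight protocols for distributed private quantile estimation," arXiv:2502.02990.

[9] V. Balcer, A. Cheu, M. Joseph, and J. Mao, "Connecting robust shuffle privacy and pan-privacy," *SODA*, 2021.

[10] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," *STOC*, 2021.

[11] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin, "Pan-private streaming algorithms," *ICS*, 2010.

[12] V. Karwa and S. Vadhan, "Finite sample differentially private confidence intervals," *ITCS*, 2018.

[13] M. Aliakbarpour, R. Silver, T. Steinke, and J. Ullman, "Differentially private medians and interior points for non-pathological data," *ITCS*, 2024.

[14] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level differentially private learning via correlated sampling," *NeurIPS*, 2021.

[15] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

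[16] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Information and Control*, 1986.

[17] P. Erdős, A. Hajnal, and R. Rado, "Partition relations for cardinal numbers," *Acta Math. Acad. Sci. Hungar.*, 1965.

[18] S. K. Jakobsen, T. B. Sørensen, and V. Conitzer, "Timeability of extensive-form games," arXiv:1502.03430.

[19] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *FOCS*, 2014.

[20] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," IACR ePrint 2025/1442.

[21] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer, "On the round complexity of the shuffle model," *TCC*, 2020.

[22] V. Balcer and A. Cheu, "Separating local & shuffled differential privacy via histograms," *ITC*, 2020.

[23] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh, "Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead," *ICML*, 2020.

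[24] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 1990.

[25] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

## Appendix A
## Omitted Details from Section V: Proof of Lemma 1

We combine the one-sided estimates of [22] with the negative binomial noise of [23]. Put
$$\lambda=\frac{\epsilon}{20\sqrt{\kappa\ln(2/\delta)}},\qquad\rho=\Big\lceil4\ln\frac{4\kappa g}{\delta\beta}\Big\rceil.$$
Let $\mathrm{NB}(t)$ have generating function $\big((1-e^{-\lambda})/(1-e^{-\lambda}z)\big)^t$. The parameter $t$ adds under independent sums.

For each label $a$, a user sends the integer $\mathbb 1\{\text{she does not hold }a\}+\mathrm{NB}(2\rho/g)$. In the shuffle model she sends that many copies of $a$. The sum is $g-F(a)+Z_a$ with $Z_a\sim\mathrm{NB}(2\rho)$, and the server computes $\hat F(a)=\max(0,F(a)-Z_a)$.

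**Accuracy:** We have $\mathbb Ee^{\lambda Z_a/2}=(1+e^{-\lambda/2})^{2\rho}\le4^\rho$, so $\Pr[Z_a>6\rho/\lambda]\le e^{-\rho}$. Only labels with $F(a)>0$ can have any error, and there are at most $\kappa g$ of them. A union bound gives the claim with $T=6\rho/\lambda$.

**Privacy:** Any half of the cohort supplies noise $Z\sim\mathrm{NB}(\rho)$ in each coordinate. For $z\ge1$,
$$\frac{\Pr[Z=z]}{\Pr[Z=z-1]}=e^{-\lambda}\frac{z+\rho-1}{z}.$$
This ratio is at least $e^{-\lambda}$, and it is at most $e^{3\lambda}$ when $z\ge\rho/(4\lambda)$. Since $\mathbb Ee^{-\lambda Z}=(1+e^{-\lambda})^{-\rho}\le e^{-\rho/2}$, we have $\Pr[Z<\rho/(4\lambda)]\le e^{-\rho/4}$. Each coordinate is therefore $(3\lambda,e^{-\rho/4})$-DP under a unit shift.

One user changes at most $2\kappa$ coordinates. By advanced composition [25, Theorem 3.20], $k$ mechanisms that are $(\epsilon',\delta')$-DP are jointly
$$\big(\epsilon'\sqrt{2k\ln(2/\delta)}+k\epsilon'(e^{\epsilon'}-1),\ k\delta'+\delta/2\big)\text{-DP}.$$
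With our parameters this gives $(\epsilon,\delta)$-DP, proving (N) and (R).

For (P), store the running sum and the results of earlier calls. Add $\mathrm{NB}(\rho)$ noise before reading a cohort and again afterwards. The first noise protects users read before the state is exposed, and the second protects the rest. ∎

## Appendix B
## Omitted Details from Section V: Proof of Lemma 2

We first describe one step for a finitely supported distribution $Q$ on the nonnegative integers. Let $S$ be a block of least height with $Q(S)\ge1/4$.

- If $S$ is a single point, put $O=S$ and choose either side.
- Otherwise both halves of $S$ have mass below $1/4$, so $Q(S)<1/2$. Choose a side of $S$ that has mass at least $1/4$, and let $O$ be the set of points on that side.

For $x\in O$, the distance $d(x,p)$ is the same for all $p\in S$. Let $Q'$ be its law when $x$ is drawn from $Q$ conditioned on $O$.

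*Claim.* For each integer $h\in\operatorname{conv}(Q')$, the block $W$ of height $\max(h-1,0)$ containing $p$ is the same for all $p\in S$. Its endpoint on the chosen side lies in $\operatorname{conv}(Q)$, and it is no longer than any block containing the support of $Q$.

If $S$ is a point, then $h=0$ and $W=S$. Otherwise $h$ exceeds the height of $S$, so $W\supseteq S$. Some support point $x\in O$ has $d(x,p)\ge h$ and hence lies outside $W$. The endpoint lies between $x$ and the support points in $S$, and any block containing all of these has height at least $h$. This proves the claim.

Now put $Q_0=Q$ and $Q_{j+1}=Q_j'$, with associated $S_j$, $O_j$ and sides $s_j$. Let $G$ be the set of integers in $\operatorname{conv}(Q_m)$.

Suppose first that the samples come from $Q$. Let $\mathcal E_j$ be the event that $p_j\in S_j$ and that the other entries of $z^{(j)}$ lie in $O_j$. Given $\mathcal E_0,\dots,\mathcal E_{j-1}$, the $m-j$ entries of $z^{(j)}$ are i.i.d. from $Q_j$. So $\mathcal E=\bigcap_{j<m}\mathcal E_j$ has probability at least $\prod_{j<m}4^{-(m-j)}=2^{-m(m+1)}$. Under $P$, its probability is at least $c$.

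For $k\in G$, apply the claim with $j=m-1,\dots,0$. On $\mathcal E$, each $W_j$ is a fixed block whose endpoint on side $s_j$ lies in $\operatorname{conv}(Q_j)\subseteq[0,b_j]$. In particular, the caps in Algorithm 1 are inactive. This proves (b).

The same computation shows that, with probability at least $c$, the pivot $p_{m-1}$ is a support point of $Q_{m-1}$ in $O_{m-1}$. If this holds for one user and $\mathcal E$ holds for the other, the distance between their last pivots lies in $G$. This proves (a). ∎

## Appendix C
## Omitted Details from Section V: Proof of Lemma 3

All probabilities are conditional on $\mathcal F_s$. The spines are then independent, and $v_j$ is uniform on the set $V_j$ of strings in $[K]^{U_{j-1}}$ that have the revealed prefix.

We may symmetrize $f$, since this does not change $P_i^mf$. Fix $i>s$ and distinct offsets $o_1>\dots>o_m$. Run $m$ copies $(x_j^k)_j$ of the chain (4), using offset $o_k$ in copy $k$. For $j\ge1$ we have $x_j^1<\dots<x_j^m$, and the strings $x_j^k$ and $x_j^{k+1}$ first differ at position $x_{j-1}^k$. Put
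$$X_j=(x_j^1,\dots,x_j^j)\in U_j^j,$$
with $X_0$ the empty tuple.

**Step 1: $X_j$ hides the index.** Define laws $\pi_j$ on $U_j^j$ recursively, starting from the empty tuple. Draw $z\sim\pi_{j-1}$ and a uniform $\xi\in V_j$, and output
$$\big(\mathrm{Br}_1(\xi,z_1),\dots,\mathrm{Br}_1(\xi,z_{j-1}),\ \xi\big).\tag{7}$$
These laws depend on neither $i$ nor the offsets. We claim that the law of $X_j$, averaged over the spines, is within total variation $j/R$ of $\pi_j$.

Condition on $z=X_{j-1}$ and $\ell=x_{j-1}^j$. The string $x_j^j$ agrees with $v_j$ before $\ell$, and all entries of $z$ precede $\ell$. So $X_j$ has the form (7) with $\xi=x_j^j$. By fact 2, position $\ell$ is unrevealed. Thus $x_j^j$ is uniform on $V_j$ except that one digit is shifted by at most $R$. This costs $R/K=1/R$ in total variation, and the claim follows by induction.

**Step 2: One more entry reveals the index monotonically.** Let $\partial(x,x')$ be the first position at which two strings differ. Define a partial map on $U_j^{j+1}$ by $\operatorname{root}(i)=i$ for $j=0$, and for $j\ge1$ and increasing tuples by
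$$\operatorname{root}(x^1,\dots,x^{j+1})=\operatorname{root}\big(\partial(x^1,x^2),\dots,\partial(x^j,x^{j+1})\big).$$
Then $\operatorname{root}(X_j,x_j^{j+1})=i$ for $0\le j<m$.

For $x>x'$, the position $\partial(x',x)$ is nonincreasing in $x$. By induction, for fixed $z\in U_j^j$, the map $x\mapsto\operatorname{root}(z,x)$ is monotone on its domain. It is nondecreasing for even $j$ and nonincreasing for odd $j$.

We can therefore partition $U_j$ into consecutive, possibly empty intervals $C_w(z)$, $w\in[J]$, such that
$$\operatorname{root}(z,x)\in I_w\implies x\in C_w(z).\tag{8}$$
Their left-to-right order $\prec$ is the usual order on $[J]$ or its reverse. It depends on $j$ but not on $z$.

**Step 3: Removing one sample.** Let $H_m$ be the given Hilbert space, and put $H_{j-1}=L^2(V_j;H_j)$. Let $\mathcal G_j$ be the space of maps $U_j^j\to H_j$, with the $L^2(\pi_j)$ seminorm. Define $\mathsf T:\mathcal G_j\to\mathcal G_{j-1}$ by
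$$(\mathsf Tg)(z)(\xi)=\mathbb E\,g\big(\mathrm{Br}_1(\xi,z_1),\dots,\mathrm{Br}_1(\xi,z_{j-1}),\xi\big),$$
where the expectation is over the fresh digits. By Jensen's inequality, $\mathsf T$ is a contraction.

For $h\in\mathcal G_{j-1}$, each $h(z)$ is a function of $\xi\in V_j$. Let $(\mathsf E_wh)(z)$ be its conditional expectation given the digits in the intervals preceding $C_w(z)$. Let $(\mathsf D_wh)(z)$ be the increment obtained by also revealing the digits in $C_w(z)$. The $\mathsf D_w$ are mutually orthogonal projections. None of these operators increases $\sup_z\|h(z)\|$, and neither does $\mathsf T$.

For $g\in\mathcal G_j$, let $\Phi_j(g)=\mathbb E[g(X_j)\mid v_1,\dots,v_j]$. We regard it as an element of $H_0=L^2(V_1\times\dots\times V_j;H_j)$. We claim that if $i\in I_w$ and $\sup\|g\|\le1$, then
$$\big\|\Phi_j(g)-\Phi_{j-1}(\mathsf E_w\mathsf Tg)\big\|_{H_0}\le\|\mathsf D_w\mathsf Tg\|_{\mathcal G_{j-1}}+3\sqrt{m/R}.\tag{9}$$

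To prove this, condition on $v_1,\dots,v_{j-1}$, on $z=X_{j-1}$ and on $\ell=x_{j-1}^j$. By (8), $\ell\in C_w(z)$. Let $\varphi(v)$ be the conditional expectation of $g(X_j)$ when $v_j=v$. Let $\psi$ be the conditional expectation of $(\mathsf Tg)(z)$ given the digits up to and including $\ell$.

Let $o$ be the offset used for $x_j^j$. Obtain $v'$ from $v$ by subtracting $o$ from digit $\ell$, cyclically in $[K]$. This is a permutation of $V_j$.

If $v(\ell)>o$, then $x_j^j$ is a uniform extension of the digits of $v'$ up to $\ell$, and so $\varphi(v)=\psi(v')$. The exceptional $v$ have probability at most $1/R$, and on them the two sides differ by at most $2$ in norm. Moreover, $(\mathsf E_w\mathsf Tg)(z)$ takes the same value at $v$ and $v'$, because it does not depend on digit $\ell$. Hence, in $H_{j-1}$,
$$\|\varphi-(\mathsf E_w\mathsf Tg)(z)\|\le\|\psi-(\mathsf E_w\mathsf Tg)(z)\|+\frac2{\sqrt R}\le\|(\mathsf D_w\mathsf Tg)(z)\|+\frac2{\sqrt R}.$$
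The last step holds because $\psi$ reveals only part of $C_w(z)$.

Now average, using Jensen's and Minkowski's inequalities. Since $\|(\mathsf D_w\mathsf Tg)(z)\|\le1$, Step 1 lets us replace the law of $z$ by $\pi_{j-1}$ at an additive cost of $\sqrt{(j-1)/R}$. This proves (9).

Define $g_w^m=f$ and $g_w^{j-1}=\mathsf E_w\mathsf Tg_w^j$. The element $\Phi_0(g_w^0)\in H_0$ depends on neither $i$ nor the offsets. Sum (9) over $j$ and then average over random offsets. They collide with probability at most $m^2/(2R)$, which adds at most $m^2/R\le m^{3/2}/\sqrt R$. So for every $i\in I_w$,
$$\big\|P_i^mf-\Phi_0(g_w^0)\big\|_{H_0}\le\sum_{j=1}^m\|\mathsf D_w\mathsf Tg_w^j\|+\frac{4m^{3/2}}{\sqrt R}.\tag{10}$$

**Step 4: One window serves all $m$ steps.** Orthogonality does not directly bound (10), because $g_w^j$ itself depends on $w$. We use a dyadic decomposition, as in the Rademacher–Menshov inequality.

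Divide $[J]$ into consecutive *runs* of length $2^a$. Call a family $(h_w)_{w\in[J]}$ *simple* if, for some $a$, it takes a constant value $h_I$ on each run $I$ of length $2^a$, and $\sum_I\|h_I\|^2\le1$. The constant family $f$ is simple, and $\mathsf T$ preserves simple families. For a simple family, orthogonality gives
$$\sum_w\|\mathsf D_wh_w\|^2\le\sum_I\|h_I\|^2\le1.\tag{11}$$

We claim that if $(h_w)$ is simple, then $(\mathsf E_wh_w)$ is a sum of at most $q+1$ simple families. Let $w$ lie in a run $I$ whose $\prec$-first element is $w_I$. Then
$$\mathsf E_wh_I=\mathsf E_{w_I}h_I+\sum_{b<a}\ \sum_{w'\in S_b(w)}\mathsf D_{w'}h_I.$$
Here $S_b(w)$ is the $\prec$-first half of the run of length $2^{b+1}$ containing $w$ if $w$ lies in the second half, and is empty otherwise.

The first term is a simple family. For fixed $b$, the inner sum is constant on runs of length $2^b$, and different runs use disjoint sets $S_b$. By orthogonality it is simple too, which proves the claim.

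Consequently $(g_w^j)$ is a sum of at most $(q+1)^{m-j}$ simple families. By (11) and Cauchy–Schwarz,
$$\frac1J\sum_w\sum_{j=1}^m\|\mathsf D_w\mathsf Tg_w^j\|\le\sum_{j=1}^m\frac{(q+1)^{m-j}}{\sqrt J}\le\frac{2(q+1)^{m-1}}{\sqrt J}.$$
Apply (10) to $i_w$ and to $i'_w$, and use the triangle inequality. The expected norm is at most the $H_0$ norm, so the lemma follows. ∎

## Appendix D
## Proof of Theorem 3

### A. Upper Bound

Let $Q$ be the law of the $U$-quantile of $P$, where $U$ is uniform on $[(1-\alpha)/2,(1+\alpha)/2]$. Then $P\ge\alpha Q$, and every point of $\operatorname{conv}(Q)$ is an $(\alpha/2)$-median.

Run $\mathsf{Range}$ with $c=\alpha^m2^{-m(m+1)}$. By the analysis in Section V, with probability at least $0.95$ some block in $\mathcal L$ has an endpoint that is an $(\alpha/2)$-median. Each query contributes at most $2/c$ blocks, so there are at most $4\kappa/c$ endpoints.

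In one further round, each user submits $(y,\operatorname{sign}(x_1-y))$ for every endpoint $y$. A cohort of the stated size estimates all $P(X<y)$ and $P(X>y)$ to within $\alpha/4$, with probability at least $0.95$. Output any endpoint for which both estimates are at most $1/2+3\alpha/4$. Such an endpoint exists and is an $\alpha$-median. Privacy follows from Lemma 1.

### B. Lower Bound

An $\alpha$-median lies in $\operatorname{conv}(P)$, so under (N) or (P) we can apply Theorem 2 with $A=1$.

Now consider (R), and suppose that (2) fails. Let $P_{i^*}$ be the random distribution from the proof of Theorem 2, and put $p=1/(256m)$. Draw each sample from $P_{i^*}$ with probability $p$, and otherwise make it $0$ or $B-1$ with equal probability. Since $\alpha<p/2$, every $\alpha$-median of this mixture lies in $\operatorname{conv}(P_{i^*})$.

Call a user *idle* if none of her samples comes from $P_{i^*}$. In a cohort of size $g$, fewer than half of the users are idle with probability at most $2^g(pm)^{g/2}=8^{-g}$. Every cohort has size at least $\max(1,\log r)$, so with probability at least $3/4$ this happens in no cohort.

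Condition on which mixture component produced each sample, and assume this good event. Each dataset is then a fixed function of $m$ independent samples from $P_{i^*}$. In each round, let $Z$ be the sum of the idle users' messages, whose law does not depend on those samples. By (R), adding any other user's message to $Z$ gives an $(\epsilon,\delta)$-DP mechanism. The conditioned protocol thus satisfies (N), and it outputs a point of $\operatorname{conv}(P_{i^*})$ with probability at most $1/10$.

The original protocol therefore succeeds with probability at most $1/4+1/10<2/3$, a contradiction. ∎
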